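\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}

\begin{document}
\begin{center}
\LARGE Functional Bregman Divergence on $L^p[0,1]$ and\\
a Sharp Limit on Approximating Relative Entropy
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{Functional Bregman divergences are compared with relative entropy on a simple estimation problem. The unit interval is partitioned into $N$ sets of equal measure, and the unknown density is uniform on one of them, chosen at random. The minimum expected relative entropy is $\ln N$. Suppose a divergence is generated by a convex functional with $k\geq2$ continuous Fr\'echet derivatives on $L^p[0,1]$, where $1\leq p<\infty$. It is shown that if $k\geq p$, then either the minimum expected divergence can be made arbitrarily small for every $N$ by choice of the partition, or it can be made at least $cN^{1/p}$ for all large $N$. For $p<2$ the first alternative always holds. For every $p\geq2$, an infinitely differentiable generator is constructed that shows the exponent $1/p$ to be optimal. If $k<p$ there is no such obstruction. Power divergences are treated as a case study.}

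\section{Overview}
Squared error and relative entropy are the two standard examples of Bregman divergences, a class of distortions whose expectation is minimized by the mean \cite{BGW}. Frigyik, Srivastava and Gupta \cite{FSG} extended the class, and this property, from vectors to functions. Their divergences are generated by strictly convex functionals with two continuous Fr\'echet derivatives on $L^p$. Their theorem on the mean assumes three derivatives on $L^1$.

Relative entropy does not meet these requirements. It is handled in \cite{FSG} with a weaker derivative on simple functions. Likewise, pointwise Bregman divergences are identified there with functional ones on $L^\infty$, and the authors observe that their argument can fail on $L^p$. One might expect these to be technical restrictions that disappear when a small error is allowed.

In this paper we show that on $L^p[0,1]$ with $p<\infty$, the expectation is correct for relative entropy exactly when the number $k\geq2$ of derivatives is less than $p$. If $k\geq p$, a divergence either nearly vanishes on some families of mutually singular densities, or takes values of order at least $N^{1/p}$ where relative entropy equals $\ln N$. The bound holds for every generator, pointwise or not. For $p\geq2$ we construct an infinitely differentiable generator that attains it.

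Section 2 defines the estimation problem, gives examples, and reviews earlier work. Section 3 states the lower bound. Section 4 states the matching constructions, and as a case study determines which power divergences can be matched on this problem. Section 5 lists open questions. Appendix A collects the standard results that are used, Appendix B builds two auxiliary functionals, and Appendix C contains the remaining proofs.

\section{Minimum Expected Divergence of a Partition}
Let $\nu$ be Lebesgue measure on $[0,1]$, write $L^p=L^p(\nu)$, and let $\mathcal{A}$ be the set of non-negative functions in $L^p$. A \emph{density} is an $f\in\mathcal{A}$ with $\int f\,d\nu=1$. A \emph{generator} is a strictly convex functional $\phi\in\mathcal{C}^2(L^p;\Real)$. Its functional Bregman divergence \cite{FSG} is
\[
d_\phi[f,g]=\phi[f]-\phi[g]-\delta\phi[g;f-g],\qquad f,g\in\mathcal{A}.
\]

Let $I_E$ be the indicator of $E$, and let $U_E=I_E/\nu(E)$ be the uniform density on $E$. For $N\geq2$, let $\Pi_N$ be the set of partitions $\cE=(E_1,\ldots,E_N)$ of $[0,1]$ into measurable sets of measure $1/N$. If $F$ is drawn uniformly from $U_{E_1},\ldots,U_{E_N}$, then its mean is the constant density $1$.

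\begin{definition}[Partition Risk]
The risk of $\cE\in\Pi_N$ under a functional $\phi$ is
\[
R_\phi(\cE)=\frac1N\sum_{i=1}^N\phi[U_{E_i}]-\phi[1].
\]
The functional $\phi$ is \emph{blind} if $\inf_{\cE\in\Pi_N}R_\phi(\cE)=0$ for every $N\geq2$.
\end{definition}

Expanding the definition gives $\mathbb{E}\,d_\phi[F,g]=R_\phi(\cE)+d_\phi[1,g]$. Thus $R_\phi(\cE)$ is the minimum expected divergence, and it is attained at the mean.

\subsection{Examples}
For a convex function $s$, write $\Phi_s[f]=\int s(f)\,d\nu$. These functionals give the pointwise Bregman divergences. Their partition risk depends only on $N$.

\subsubsection{Relative Entropy}
For $s_0(x)=x\ln x$, every $\cE\in\Pi_N$ has risk $r_0(N)=\ln N$.

\subsubsection{Power Divergences}
For $0<\alpha\leq1$, the function $s_\alpha(x)=x^{1+\alpha}$ gives a multiple of the density power divergence \cite{BHHJ}. The risk is $r_\alpha(N)=N^\alpha-1$. The case $\alpha=1$ is total squared difference.

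\subsubsection{A Sum of Squared Biases}
Let $D_1,D_2,\ldots$ list the dyadic intervals. Then $\phi[f]=\sum_j2^{-j}(\int_{D_j}f\,d\nu)^2$ is a generator on every $L^p$. It is blind, because a partition can divide each of any finite collection of the $D_j$ into $N$ equal parts.

\subsection{Relationship to Earlier Results}
It is classical that integral functionals and superposition operators have limited differentiability on $L^p$ \cite{AZ}. That theory does not exclude approximation by functionals of a different form. Later work on functional Bregman divergences uses subgradients \cite{Ovcharov}, or works in Hilbert space and applies the entropy to kernel-smoothed densities \cite{TN}.

Kurzweil \cite{Kurzweil} and Bonic and Frampton \cite{BF} found obstructions to smooth approximation on $L^p$ when $p$ is not an even integer. We borrow their idea of accumulating many steps on which the Taylor remainder is negligible. The obstruction found here comes from convexity, and it is present for even $p$ as well.

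The closest earlier work concerns smooth convex approximation. In finite dimensions, every convex function is a uniform limit of analytic convex functions \cite{Azagra}. In separable Hilbert space, bounded convex bodies can be approximated by smooth ones \cite{DFH,HT}, and continuous convex functions are uniform limits of $\mathcal{C}^1$ convex functions \cite{AM}. The corresponding question for higher smoothness is raised in \cite{Azagra,AM}. Theorem \ref{thm:lower} rules out a general statement of that kind, but our subject is the exact size of the error for divergences and its dependence on $p$ and $k$.

\section{Lower Bound for Smooth Generators}
The following theorem needs only convexity on $\mathcal{A}$, which is less than the definition of a generator requires.

\begin{theorem}[Blindness or Polynomial Growth]\label{thm:lower}
Let $1\leq p<\infty$, and let $k\geq\max(2,p)$ be an integer. Suppose $\phi\in\mathcal{C}^k(L^p;\Real)$ is convex on $\mathcal{A}$ and is not blind. Then $p\geq2$, and there is a constant $c>0$, depending on $\phi$, such that
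\[
\sup_{\cE\in\Pi_N}R_\phi(\cE)\geq cN^{1/p}
\]
for all sufficiently large $N$.
\end{theorem}

In particular, every generator on $L^1[0,1]$ is blind. This includes all generators on that space to which the theorem on the mean in \cite{FSG} applies.

The bound can also be read in terms of the divergence. Suppose a generator of class $\mathcal{C}^k$, $k\geq p$, satisfies a Pinsker inequality $d_\phi[f,1]\geq c'\norm{f-1}_1^2$ on densities, with $c'>0$. Then it is not blind. Hence there are uniform densities $f$, with arbitrarily large relative entropy $D(f\|1)=\int f\ln f\,d\nu$, for which
\[
d_\phi[f,1]\geq c\,e^{D(f\|1)/p}.
\]

The proof first finds a density at which $\phi$ has curvature along arbitrarily fine oscillations. Smoothness forces the same curvature along tall, narrow spikes of small $L^p$ norm. Convexity then extrapolates from a spike to a uniform density.

\section{Matching Constructions}
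The hypothesis $k\geq p$ in Theorem \ref{thm:lower} cannot be dropped, because of the following standard fact.

\begin{proposition}[Fewer Than $p$ Derivatives]\label{prop:low}
Let $s\in\mathcal{C}^\infty(\Real)$ satisfy $s''>0$, and suppose $s^{(j)}$ is bounded for each $j\geq2$. If $2\leq k<p<\infty$, then $\Phi_s$ is a generator of class $\mathcal{C}^k$ on $L^p$.
\end{proposition}

For $k\geq p$, the error will be measured by the Lorentz norm
\[
\norm{f}_*=\int_0^\infty\nu(f>t)^{1-1/p}\,dt.
\]
Every density satisfies $\norm{f}_*\geq1$, and $\norm{U_E}_*=\nu(E)^{-1/p}$.

\begin{theorem}[Smooth Generators with Optimal Growth]\label{thm:upper}
Let $2\leq p<\infty$, and let $s\in\mathcal{C}^\infty(\Real)$ be convex with $s''$ bounded. For every $\epsilon>0$ there is a generator $\phi\in\mathcal{C}^\infty(L^p;\Real)$ such that every density $f\in L^p$ satisfies
\[
\Phi_s[f]\leq\phi[f]\leq\Phi_s[f]+\epsilon\norm{f}_*.
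\]
\end{theorem}

\subsection{Case Study: Relative Entropy and Power Divergences}
Each $s_\alpha$, $0\leq\alpha\leq1$, is a uniform limit on $[0,\infty)$ of functions to which both results apply. This gives the following two corollaries.

\begin{corollary}[Approximation of the Risk]\label{cor:risk}
Let $0\leq\alpha\leq1$, $2\leq p<\infty$ and $\epsilon>0$. There is a $\mathcal{C}^\infty$ generator $\phi$ on $L^p$ such that
\[
r_\alpha(N)-\epsilon\leq R_\phi(\cE)\leq r_\alpha(N)+\epsilon N^{1/p}
\]
for all $N\geq2$ and $\cE\in\Pi_N$. If $2\leq k<p$, there is a $\mathcal{C}^k$ generator on $L^p$ with $|R_\phi(\cE)-r_\alpha(N)|\leq\epsilon$ for all such $N$ and $\cE$.
\end{corollary}

For $\alpha=0$ and $\epsilon<\ln2$, the first generator is not blind and has risk $O(N^{1/p})$. The order of growth in Theorem \ref{thm:lower} is therefore exact for every $p\geq2$.

\begin{corollary}[Which Divergences Can Be Matched]\label{cor:class}
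Let $0\leq\alpha\leq1$, $1\leq p<\infty$ and $k\in\{2,3,\ldots,\infty\}$. The following are equivalent, where the ratios are taken over all $N\geq2$ and $\cE\in\Pi_N$.
\begin{enumerate}
\item[(a)] For some $\mathcal{C}^k$ generator on $L^p$, the ratios $R_\phi(\cE)/r_\alpha(N)$ lie between two positive constants.
\item[(b)] For each $\epsilon>0$ there is a $\mathcal{C}^k$ generator on $L^p$ for which the ratios lie in $[1-\epsilon,1+\epsilon]$.
\item[(c)] Either $k<p$, or both $p\geq2$ and $\alpha\geq1/p$.
\end{enumerate}
\end{corollary}

For example, the partition risks of relative entropy can be matched with two derivatives exactly when $p>2$, and with three exactly when $p>3$. On $L^2$, those of $x^{1+\alpha}$ can be matched exactly when $\alpha\geq1/2$.

\section{Further Discussion and Open Questions}
On $L^p[0,1]$, the differentiability assumed of a generator limits the statistical behavior of its divergence. A convex functional with at least $\max(2,p)$ continuous derivatives that is not blind must penalize some concentrated densities at a polynomial rate. Thus the use in \cite{FSG} of a weaker derivative for relative entropy cannot be avoided by a better choice of generator when $p\leq2$.

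Theorem \ref{thm:upper} controls the generator, and hence the minimum expected divergence. It does not bound $d_\phi[f,g]$ for a general second argument $g$, and the optimal error in that setting is open. We also do not know whether $\norm{f}_*$ can be replaced by the smaller norm $\norm{f}_{p/(p-1)}$ when $p>2$. The two norms agree on uniform densities.

\section*{Appendix A: Results from Functional Analysis}
\noindent\textbf{Taylor's theorem.} If $\phi\in\mathcal{C}^k(L^p;\Real)$, then for fixed $g$, as $\norm{a}_p\to0$,
\[
\phi[g+a]=\phi[g]+\sum_{j=1}^k\frac1{j!}\delta^j\phi[g;a,\ldots,a]+o(\norm{a}_p^k).
\]
We write $\norm{\delta^j\phi[g]}$ for the norm of the $j$-linear form. We also use the inverse and implicit function theorems for $\mathcal{C}^\infty$ maps between Banach spaces.

\medskip\noindent\textbf{Stegall's variational principle} \cite{Stegall}. Let $\mathcal{K}$ be a non-empty closed bounded convex subset of a Hilbert space, and let $J:\mathcal{K}\to\Real$ be continuous and bounded below. There are continuous linear functionals $\ell$ of arbitrarily small norm such that $J+\ell$ attains its minimum on $\mathcal{K}$.

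\medskip\noindent\textbf{Polynomials.} There is a $c_k>0$ such that every polynomial $w$ of degree at most $k$ satisfies
\begin{equation}\label{eq:poly}
\max_{[0,M]}|w|\geq c_kM^2|w''(0)|\qquad\mbox{for all }M>0.
\end{equation}
This follows by rescaling to $M=1$, since linear functionals on a finite-dimensional normed space are bounded.

\medskip\noindent\textbf{Dyadic averages.} Let $V_n$ be the space of functions that are constant on the dyadic intervals of length $2^{-n}$. Let $P_n$ be the conditional expectation onto $V_n$, and set $Q_nf=f-P_nf$. For $1\leq p<\infty$,
\begin{equation}\label{eq:tail}
\norm{Q_nf}_p\leq\norm{Q_nf_0}_p+2\norm{f-f_0}_p,\qquad\norm{Q_nf_0}_p\to0.
\end{equation}
If $s\in\mathcal{C}^\infty(\Real)$ and $0\leq s''\leq\Lambda$, then $\Phi_s$ is continuous on $L^2$, and $f\mapsto\Phi_s[P_nf]$ is convex and $\mathcal{C}^\infty$. Because $\int s'(P_nf)\,Q_nf\,d\nu=0$, Taylor's formula for $s$ gives
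\begin{equation}\label{eq:sandwich}
\Phi_s[P_nf]\leq\Phi_s[f]\leq\Phi_s[P_nf]+\tfrac{\Lambda}{2}\norm{Q_nf}_2^2.
\end{equation}

\section*{Appendix B: Two Auxiliary Functionals}
Fix a convex $\sigma\in\mathcal{C}^\infty(\Real)$ with $\sigma=0$ on $(-\infty,0]$, $\sigma>0$ on $(0,\infty)$, and $\sigma'=1$ on $[1,\infty)$. Then $\sigma$ is non-decreasing, $\sigma''$ is bounded, and $x-1\leq\sigma(x)\leq x_+$.

The first lemma is a version of the implicit function method of smooth renorming; see \cite{DFH,HT}. It will be applied after splitting a function into a finite-dimensional part and a small tail, an idea used by Moulis \cite{Moulis}.

\begin{lemma}[Smooth Maximum]\label{lem:max}
Let $\Phi$ be a continuous functional on a Banach space, and let $G_1,G_2,\ldots$ be convex $\mathcal{C}^\infty$ functionals. Assume:
\begin{enumerate}
\item[(i)] for each $f_0$ and $\eta>0$ there is a neighborhood of $f_0$ on which $G_n\leq\Phi+\eta$ for all large $n$;
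\item[(ii)] for each $f$ there is an $n$ with $G_n[f]\geq\Phi[f]$.
\end{enumerate}
Then for each $\epsilon>0$ there is a convex $\mathcal{C}^\infty$ functional $\psi$ with $\Phi\leq\psi\leq\sup_nG_n+\epsilon$. At each point, $\delta\psi$ is a finite convex combination of the $\delta G_n$.
\end{lemma}

\begin{proof}
Let $\theta(z)=\sigma(z+2)/\sigma(1)$ and $\epsilon_n=2^{-n}\epsilon$, and set
\[
Z(f,y)=\sum_{n\geq1}\theta\left(\frac{G_n[f]-y}{\epsilon_n}\right)\in[0,\infty].
\]
The function $Z$ is jointly convex and is non-increasing in $y$. By (i), the sum is locally finite on the open set $\{y>\Phi[f]\}$. On that set $Z$ is $\mathcal{C}^\infty$, and $\partial Z/\partial y<0$ wherever $Z>0$.

For the $n$ in (ii), $Z(f,\Phi[f]+\epsilon_n)\geq1$, while $Z(f,y)=0$ for large $y$. Hence $Z(f,y)=1$ has a unique solution $y=\psi[f]$, and $\psi[f]>\Phi[f]$. The implicit function theorem shows that $\psi$ is $\mathcal{C}^\infty$ and gives the stated form of $\delta\psi$. The epigraph of $\psi$ is the convex set $\{Z\leq1\}$. Finally, some term is positive at $y=\psi[f]$, and for that term $\psi[f]<G_n[f]+2\epsilon_n$.
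\end{proof}

The second lemma is the main step of the construction. It provides a smooth functional that is exactly quadratic near the origin of $L^p$ but grows slowly on densities.

\begin{lemma}[A Smooth Huber Functional on $L^p$]\label{lem:huber}
Let $2\leq p<\infty$ and $\gamma>0$. There are $\rho>0$ and a non-negative $\Gamma\in\mathcal{C}^\infty(L^p;\Real)$ such that
\begin{enumerate}
\item[(a)] $\delta^2\Gamma[f;a,a]>0$ for all $f$ and all $a\neq0$;
\item[(b)] $\Gamma[f]=\frac12\norm{f}_2^2$ whenever $\norm{f}_p<\rho$;
\item[(c)] $\Gamma[f]\leq8\gamma\norm{f}_*$ for every density $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $\Gamma$ as the Legendre transform of a quadratic plus a series of penalties, and show that locally in $L^p$ only finitely many penalties matter. Gradients and inner products are those of $L^2$.

\emph{Step 1: The penalties.} For integers $N\geq1$, put
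\[
t_N=\gamma N^{1/p},\qquad S_N[u]=N\int\sigma(u/t_N-1)\,d\nu,\qquad u\in L^2.
\]
The integrand of $S_N$ is smooth, convex and non-decreasing, with second derivative at most some $\Lambda_N>0$. Choose $0<\beta<1/(4N\Lambda_N)$, and let
\[
G_n[u]=S_N[P_nu]+\frac1{4N}\left(\sqrt{\beta^2+\norm{Q_nu}_2^2}-\beta\right).
\]
The second term is at most $\norm{Q_nu}_2/(4N)$. It is at least $\frac{\Lambda_N}2\norm{Q_nu}_2^2$ when $\norm{Q_nu}_2$ is small. By (\ref{eq:tail}) and (\ref{eq:sandwich}), Lemma \ref{lem:max} applies on $L^2$. It gives a convex $\mathcal{C}^\infty$ functional $\tilde S_N$ with
\begin{equation}\label{eq:Stilde}
S_N[u]\leq\tilde S_N[u]\leq S_N[u]+\frac{1+\norm{u}_2}{4N}.
\end{equation}
Set $b_N=t_N\,\sigma(\tilde S_N-1)$. This functional is convex, non-negative and $\mathcal{C}^\infty$ on $L^2$. It vanishes wherever $\tilde S_N\leq1$, and in particular at $0$.

Each $\nabla G_n[u]$ is a non-negative function plus a positive multiple of $Q_nu$. For every real $t$, Jensen's inequality gives
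\[
\int_{u>t}Q_nu\,d\nu\geq\int(u-t)_+\,d\nu-\int(P_nu-t)_+\,d\nu\geq0.
\]
Since $\nabla b_N[u]$ is a finite non-negative combination of the $\nabla G_n[u]$,
\begin{equation}\label{eq:level}
\int_{u>t}\nabla b_N[u]\,d\nu\geq0.
\end{equation}

\emph{Step 2: The Legendre transforms.} For $J\in\{0,1,\ldots,\infty\}$, define
\[
W_J[u]=\tfrac12\norm{u}_2^2+\sum_{N=1}^Jb_N[u],\qquad
\Gamma_J[f]=\sup_{u\in L^2}\big(\langle u,f\rangle-W_J[u]\big).
\]
Let $\Gamma=\Gamma_\infty$, so that $0\leq\Gamma\leq\Gamma_J\leq\Gamma_0=\frac12\norm{\cdot}_2^2$.

For finite $J$, the functional $W_J$ is $\mathcal{C}^\infty$ and its Hessian is at least the identity. The supremum is therefore attained at the unique solution $u$ of
\begin{equation}\label{eq:euler}
u+\sum_{N=1}^J\nabla b_N[u]=f.
\end{equation}
By the inverse function theorem, $u$ is a $\mathcal{C}^\infty$ function of $f$. Hence $\Gamma_J$ is $\mathcal{C}^\infty$ on $L^2$. Its Hessian is the inverse of the Hessian of $W_J$ at $u$, and so is positive definite.

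\emph{Step 3: Local finiteness.} Convexity and $b_N\geq0=b_N[0]$ give $\langle\nabla b_N[u],u\rangle\geq0$. Thus (\ref{eq:euler}) implies $\norm{u}_2\leq\norm{f}_2$. Next, integrate (\ref{eq:euler}) over $\{u>t\}$, as in the maximum principle for semilinear equations \cite{BS}. By (\ref{eq:level}),
\[
\int(u-t)_+\,d\nu\leq\int_{u>t}(f-t)\,d\nu\leq\int(f-t)_+\,d\nu.
\]
Together with (\ref{eq:Stilde}), these two estimates show that for every $N$,
\[
\tilde S_N[u]\leq\omega_N(f):=N\int(f/t_N-1)_+\,d\nu+\frac{1+\norm{f}_2}{4N}.
\]
The right-hand side does not depend on $J$. If $\omega_N(f)\leq1$ for all $N>J$, then $W_\infty[u]=W_J[u]$, and consequently $\Gamma[f]=\Gamma_J[f]$.

Choose $0<\rho\leq1$ with $(2\rho/\gamma)^p\leq\frac12$. Let $f=f_0+h$, where $f_0\in L^p$ and $\norm{h}_p<\rho$. We use $(x+y-1)_+\leq(x-\frac12)_++(y-\frac12)_+$, the bound $x-\frac12\leq(2x)^p$ for $x>\frac12$, and the identity $Nt_N^{-p}=\gamma^{-p}$. They give
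\[
\omega_N(f)\leq\frac12+\left(\frac2\gamma\right)^p\int_{f_0>t_N/2}f_0^p\,d\nu+\frac{2+\norm{f_0}_2}{4N}.
\]
This is at most $1$ for all $N$ beyond some $J$ that depends only on $f_0$. Hence $\Gamma=\Gamma_J$ on the $L^p$ ball of radius $\rho$ about $f_0$. Since $L^p$ embeds continuously in $L^2$, this proves smoothness and (a). For $f_0=0$ one can take $J=0$, which proves (b).

\emph{Step 4: Growth.} Let $\nu(E)>0$ and $N=\lceil1/\nu(E)\rceil\leq2/\nu(E)$. Applying $\sigma(x)\geq x-1$ twice, we find for every $u\in L^2$ that
\[
\langle u,U_E\rangle\leq t_N(2+S_N[u])\leq4t_N+b_N[u].
\]
Therefore $\langle u,U_E\rangle\leq8\gamma\,\nu(E)^{-1/p}+W_\infty[u]$. For a density $f$, take $E=\{f>t\}$, multiply by $\nu(f>t)$, and integrate over $t>0$. The weights integrate to one, so
\[
\langle u,f\rangle\leq8\gamma\norm{f}_*+W_\infty[u].
\]
This proves (c).
\end{proof}

\section*{Appendix C: Proofs}
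\subsection*{Proof of Theorem \ref{thm:lower}}
Subtracting a continuous affine functional does not change $R_\phi$. We may therefore assume that $\phi[1]=0$ and $\delta\phi[1;\cdot]=0$, so that $\phi\geq0$ on $\mathcal{A}$. Because $\phi$ is not blind, $r=\inf_{\Pi_m}R_\phi$ is positive for some $m\geq2$.

\emph{Step 1: A point of curvature.} Let
\[
\mathcal{K}=\Big\{(f_1,\ldots,f_m)\in(L^2)^m:\ f_i\geq0,\ \int f_i\,d\nu=1,\ \sum_if_i=m\Big\}.
\]
This set is closed, bounded and convex. Its elements satisfy $0\leq f_i\leq m$, so the $L^2$ and $L^p$ topologies agree on it. With $\eta=r/(2m)$, the functional
\[
J[f_1,\ldots,f_m]=\frac1m\sum_{i=1}^m\left(\phi[f_i]-\eta\norm{f_i}_2^2\right)
\]
is continuous and bounded below on $\mathcal{K}$. It is negative at $(1,\ldots,1)$. It is at least $r/2$ at every point $(U_{E_1},\ldots,U_{E_m})$ that comes from a partition in $\Pi_m$.

By Stegall's principle, there is a linear $\ell$ with $|\ell|<r/4$ on $\mathcal{K}$ such that $J+\ell$ has a minimizer $(f_1,\ldots,f_m)$. The minimizer cannot come from a partition. If $f_if_j=0$ almost everywhere for all $i\neq j$, it would. Hence there are $i\neq j$ and a set $B$ of positive measure on which both $f_i$ and $f_j$ are bounded away from zero.

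Let $h$ be bounded, supported on $B$, and of integral zero. Replacing $(f_i,f_j)$ by $(f_i+th,f_j-th)$ keeps the point in $\mathcal{K}$ for small $|t|$. The second-order condition for a minimum gives
\begin{equation}\label{eq:curv}
\delta^2\phi[f_i;h,h]+\delta^2\phi[f_j;h,h]\geq4\eta\norm{h}_2^2.
\end{equation}

\emph{Step 2: Curvature on small sets.} For each $n$, partition $B$ into sets $C_{n,1},\ldots,C_{n,n}$ of equal measure. Let $h_n=\sum_l\xi_lI_{C_{n,l}}$, where the $\xi_l$ are independent uniform signs. For $g\in L^p$ and a measurable set $D$, define
\[
T_n(g,D)=\sum_{l=1}^n\delta^2\phi[g;I_{C_{n,l}\setminus D},I_{C_{n,l}\setminus D}]
=\mathbb{E}\,\delta^2\phi[g;h_nI_{D^c},h_nI_{D^c}].
\]
Let $\bar\xi$ be the average of the signs. Apply (\ref{eq:curv}) to $h_n-\bar\xi I_B$ and take expectations. Since $\norm{h_n}_p\leq1$ and $\mathbb{E}\,\bar\xi^2=1/n$,
\[
T_n(f_i,\emptyset)+T_n(f_j,\emptyset)\geq4\eta\,\nu(B)-o(1).
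\]
Put $\tau=\eta\,\nu(B)$. One of $f_i$ and $f_j$, which we now call $f$, satisfies $\limsup_nT_n(f,\emptyset)\geq2\tau$. On the other hand, $T_n(f,\emptyset)\leq\norm{\delta^2\phi[f]}\,n^{1-2/p}$. It follows that $p\geq2$.

The expression of $T_n$ as an expectation also gives, uniformly in $n$,
\[
|T_n(g,D)-T_n(f,\emptyset)|\leq\norm{\delta^2\phi[g]-\delta^2\phi[f]}+2\norm{\delta^2\phi[f]}\,\nu(D)^{1/p}.
\]
Hence there are $0<\rho<1$ and $L>0$ such that
\begin{equation}\label{eq:stable}
\limsup_nT_n(g,D)\geq\tau\quad\mbox{and}\quad\norm{\delta\phi[g]}\leq L
\end{equation}
whenever $\norm{g-f}_p\leq\rho$ and $\nu(D)\leq\rho$.

\emph{Step 3: One spike.} Let $\kappa=c_k\tau/2$, with $c_k$ from (\ref{eq:poly}), and fix $M>L/\kappa$. Suppose that $g\in\mathcal{A}$, $\norm{g-f}_p\leq\rho$ and $\nu(D)\leq\rho$. We claim that there are sets $C$, disjoint from $D$ and of arbitrarily small positive measure, such that
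\begin{equation}\label{eq:spike}
\phi[g+MI_C]-\phi[g]>\kappa M^2\nu(C).
\end{equation}

For $0\leq t\leq M$, let
\[
q_n(t)=\sum_{l=1}^nd_\phi[g+tI_{C_{n,l}\setminus D},\,g].
\]
By convexity, $q_n$ is non-negative and non-decreasing. Each of the $n$ perturbations has $L^p$ norm at most $Mn^{-1/p}$. Taylor's theorem therefore gives a polynomial $w_n$ of degree at most $k$, with $w_n''(0)=T_n(g,D)$, such that
\[
\max_{[0,M]}|q_n-w_n|=o(n^{1-k/p})=o(1).
\]
This is where $k\geq p$ is used. From (\ref{eq:poly}) and (\ref{eq:stable}), we obtain $\limsup_nq_n(M)\geq2\kappa M^2$.

The linear terms subtracted in $q_n(M)$ add up to $M\delta\phi[g;I_{B\setminus D}]\geq-LM>-\kappa M^2$. Thus, for infinitely many $n$,
\[
\sum_l\left(\phi[g+MI_{C_{n,l}\setminus D}]-\phi[g]\right)>\kappa M^2\geq\kappa M^2\sum_l\nu(C_{n,l}\setminus D).
\]
For each such $n$, some $C=C_{n,l}\setminus D$ satisfies (\ref{eq:spike}). Its measure is at most $1/n$, and is positive because the inequality is strict. This proves the claim.

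\emph{Step 4: Accumulating spikes.} Let $N$ be so large that $M=\rho N^{1/p}$ exceeds $L/\kappa$. Let $D$ satisfy $\nu(D)+1/N\leq\rho$. Consider the sets $E$, modulo null sets, that are disjoint from $D$ and satisfy
\begin{equation}\label{eq:gain}
\nu(E)\leq1/N,\qquad\phi[f+MI_E]-\phi[f]\geq\kappa M^2\nu(E).
\end{equation}
This family contains the empty set. Because $\phi$ is continuous and $p<\infty$, it is closed under increasing countable unions. Every chain has an upper bound, namely the union of an increasing sequence of its members whose measures tend to the supremum. By Zorn's lemma there is a maximal $E$.

The function $g=f+MI_E$ satisfies $\norm{g-f}_p\leq MN^{-1/p}=\rho$. If $\nu(E)<1/N$, then Step 3, applied to $g$ and $D\cup E$, would give a strictly larger set $E\cup C$ in the family. Hence $\nu(E)=1/N$.

\emph{Step 5: Extrapolation.} Put $\lambda=M/N$, which tends to zero as $N\to\infty$. Then $MI_E=\lambda U_E$, and convexity gives
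\[
\phi[f+MI_E]\leq\lambda\phi[U_E]+(1-\lambda)\,\phi\!\left[\frac f{1-\lambda}\right]\leq\lambda\phi[U_E]+\phi[f]+K\lambda.
\]
Here $K$ depends only on $\phi$ and $f$, because $\lambda\mapsto(1-\lambda)\phi[f/(1-\lambda)]$ is differentiable at zero. Comparing with (\ref{eq:gain}) yields
\[
\phi[U_E]\geq\kappa\rho N^{1/p}-K.
\]

Repeat the construction $\lfloor\rho N\rfloor$ times, taking $D$ to be the union of the sets already chosen. Complete these disjoint sets to a partition $\cE\in\Pi_N$. Since $\phi\geq0$ on $\mathcal{A}$,
\[
R_\phi(\cE)\geq\frac{\lfloor\rho N\rfloor}N\left(\kappa\rho N^{1/p}-K\right)\geq\frac{\kappa\rho^2}2N^{1/p}
\]
for all large $N$. \qed

\subsection*{Proof of Proposition \ref{prop:low}}
Strict convexity follows from $s''>0$. Let $A_0=\Phi_s$, and for $1\leq j\leq k$ let
\[
A_j[f;a_1,\ldots,a_j]=\int s^{(j)}(f)\,a_1\cdots a_j\,d\nu.
\]
By H\"older's inequality these forms are bounded on $L^p$, and
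\[
\norm{A_j[f]-A_j[g]}\leq\norm{s^{(j)}(f)-s^{(j)}(g)}_{p/(p-j)}.
\]
The right-hand side tends to zero as $g\to f$ in $L^p$. For $j=1$ this holds because $s'$ is Lipschitz and $p>2$. For $j\geq2$ it holds because $s^{(j)}$ is bounded and Lipschitz and the exponent is finite. Fubini's theorem gives
\[
A_{j-1}[f+a;\cdot]-A_{j-1}[f;\cdot]=\int_0^1A_j[f+ta;a,\cdot]\,dt.
\]
Hence $A_j$ is the continuous Fr\'echet derivative of $A_{j-1}$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}
Suppose $s''\leq\Lambda$. Take $\Gamma$ and $\rho$ from Lemma \ref{lem:huber} with $\gamma=\epsilon/(8\Lambda+9)$, and define
\[
H_n[f]=\min_{v\in V_n}\Gamma[f-v].
\]
By (a) and (b) of that lemma, $\Gamma$ lies above its tangent at $\frac\rho2\,\mathrm{sign}(z)$, so $\Gamma[z]\geq\frac\rho2\norm{z}_1-\frac{\rho^2}8$ for every $z\in L^p$. Since $V_n$ is finite-dimensional, the minimum is attained. By (a), the minimizer is unique, and by the implicit function theorem it is a $\mathcal{C}^\infty$ function of $f$. Thus $H_n$ is $\mathcal{C}^\infty$. It is convex, being a partial minimum of a jointly convex function, and $0\leq H_n\leq\Gamma$.

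If $\norm{Q_nf}_p<\rho$, then (b) shows that the derivative of $\Gamma$ at $Q_nf$ vanishes on $V_n$. The minimizer is then $v=P_nf$, and
\begin{equation}\label{eq:Hn}
H_n[f]=\tfrac12\norm{Q_nf}_2^2.
\end{equation}

Let $G_n[f]=\Phi_s[P_nf]+\Lambda H_n[f]$. By (\ref{eq:sandwich}) and (\ref{eq:Hn}),
\[
\Phi_s[f]\leq G_n[f]\leq\Phi_s[f]+\tfrac\Lambda2\norm{Q_nf}_p^2\qquad\mbox{whenever }\norm{Q_nf}_p<\rho.
\]
In view of (\ref{eq:tail}), both hypotheses of Lemma \ref{lem:max} hold on $L^p$. Moreover, $G_n\leq\Phi_s+\Lambda\Gamma$ everywhere. We obtain a convex $\mathcal{C}^\infty$ functional $\psi$ with $\Phi_s\leq\psi\leq\Phi_s+\Lambda\Gamma+\gamma$.

The functional $\phi=\psi+\Gamma$ is strictly convex and $\mathcal{C}^\infty$. For a density $f$, Lemma \ref{lem:huber}(c) and $\norm{f}_*\geq1$ give
\[
0\leq\phi[f]-\Phi_s[f]\leq8\gamma(\Lambda+1)\norm{f}_*+\gamma\leq\epsilon\norm{f}_*.
\]
This proves the theorem. \qed

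\subsection*{Proof of Corollary \ref{cor:risk}}
Let $\eta>0$. For $\alpha=0$ we use a form of the hyperbolic entropy \cite{GHS},
\[
s(x)=x+x\ln\frac{x+\sqrt{x^2+4\eta^2}}2-\sqrt{x^2+4\eta^2}+2\eta.
\]
Its second derivative is $(x^2+4\eta^2)^{-1/2}$, and $s-s_0$ increases from $0$ to $2\eta$ on $[0,\infty)$. For $0<\alpha\leq1$ we use $s(x)=(x^2+\eta^2)^{(1+\alpha)/2}$, which satisfies $0\leq s-s_\alpha\leq\eta^{1+\alpha}$ on $[0,\infty)$. In both cases $s''>0$, and all derivatives of order at least two are bounded.

Choose $\eta$ so that $0\leq s-s_\alpha\leq\epsilon/2$ on $[0,\infty)$. If $k<p$, Proposition \ref{prop:low} shows that $\phi=\Phi_s$ satisfies the second claim. For the first claim, Theorem \ref{thm:upper} gives a $\mathcal{C}^\infty$ generator with $0\leq\phi[f]-\Phi_{s_\alpha}[f]\leq\epsilon\norm{f}_*$ on densities. The bounds on $R_\phi(\cE)$ follow from $\norm{1}_*=1$ and $\norm{U_{E_i}}_*=N^{1/p}$. \qed

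\subsection*{Proof of Corollary \ref{cor:class}}
Clearly (b) implies (a). Suppose (a) holds and $k\geq p$. The generator is not blind, so Theorem \ref{thm:lower} gives $p\geq2$ and $N^{1/p}=O(r_\alpha(N))$. The latter forces $\alpha\geq1/p$. Hence (a) implies (c).

Now assume (c). If $k<p$, then (b) follows from the second claim of Corollary \ref{cor:risk}, because $r_\alpha(N)\geq r_\alpha(2)>0$. If $p\geq2$ and $\alpha\geq1/p$, then (b) follows from the first claim, because $r_\alpha(N)\geq(1-2^{-\alpha})N^{1/p}$ for all $N\geq2$. \qed

\end{document}
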